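# The total number of likelihood evaluations in Gaussian process emulated MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The GP-MH sampler of Järvenpää and Corander collects noisy log-likelihood evaluations until a Gaussian process (GP) model can make each Metropolis–Hastings decision with error probability at most $\varepsilon$. Its existing analysis bounds the cost of one decision made with a batch design. We determine the cost of an entire run of the sequential algorithm.

For a Matérn covariance of smoothness $\nu$ in dimension $p$, an infinitely long run controlled by the unconditional error uses order $\varepsilon^{-2-p/\nu}$ evaluations and has total variation error $O(\varepsilon)$. With the conditional error, $n$ iterations require at least order $n^\kappa$ evaluations, for an explicit exponent $\kappa\in(1,2)$. The lower bounds hold for every way of choosing the evaluation locations. A simple greedy choice between the current and the proposed point attains both exponents.

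## 1. Introduction

When a log-likelihood can only be estimated by costly simulation, the number of evaluations largely determines the cost of Bayesian inference. Järvenpää and Corander (2024), building on Meeds and Welling (2014), reduce this number by running a Metropolis–Hastings (MH) sampler on a GP surrogate. Their GP-MH algorithm refines the surrogate whenever the probability of an incorrect accept/reject decision exceeds a tolerance $\varepsilon$. This probability is computed either given the uniform variable of the MH test (the *conditional error*) or averaged over it (the *unconditional error*).

Their Proposition C.1 bounds both errors at one iteration, after an optimally chosen batch of evaluations. They conjecture a similar bound for the sequential design that is actually implemented. They also leave open how the tolerance, the total number of evaluations and the posterior accuracy are related. Summing single-iteration bounds does not answer this question, because it ignores the reuse of evaluations. For the unconditional error it gives $O(n\varepsilon^{-2})$ after $n$ iterations.

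In this paper we prove a sequential bound and then analyse the whole run. For Matérn covariances the results are as follows, where $\varepsilon_*\approx0.0956$ and $a(\varepsilon)$ is defined in Section 4.2.

| Error criterion | Order of the total number of evaluations | Bound on the total variation error |
|---|---|---|
| Unconditional, infinite run | $\varepsilon^{-2-p/\nu}$ | $\varepsilon$ |
| Conditional, $\varepsilon>\varepsilon_*$ | $n^{(2\nu+p)/(\nu+p)}$ | $n^{-\nu/(\nu+p)}$ |
| Conditional, $\varepsilon\le\varepsilon_*$ | $n^{(2\nu+p/a(\varepsilon))/(\nu+p)+o(1)}$ | $n^{-\nu/(\nu+p)}$ |

Each entry of the middle column is attained by the greedy strategy EPoEr, and no acquisition function can improve on it. For the squared exponential covariance the costs are $\varepsilon^{-2}$ and $n^2$, up to logarithmic factors.

Section 2 describes the setting and earlier work. Section 3 treats a single iteration, Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the appendices.

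## 2. Background

### 2.1 GP model and the GP-MH sampler

Let $\Theta=[0,1]^p$, and let the prior density $\pi$ be continuous and positive on $\Theta$. The log-likelihood $f$ follows a GP with continuous mean and covariance $k=k_0+k_1$. Here $k_0$ is a Matérn covariance of smoothness $\nu>0$ or a squared exponential (SE) covariance, with fixed hyperparameters. The covariance $k_1$ is continuous and of finite rank, and accounts for any basis functions in the model. An evaluation at $x$ returns $f(x)$ plus independent Gaussian noise, whose variance $\varsigma^2(x)$ is known, continuous and positive.

The proposal density $q$ is fixed and symmetric, with $0<q_-\le q\le q_+<\infty$ on $\Theta^2$. A Gaussian random walk is an example. Proposals outside $\Theta$ are rejected without any evaluation. The run starts with no evaluations. Probabilities refer jointly to $f$, the noise and the sampler.

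After $t$ evaluations the GP has mean $m_t$, covariance $c_t$ and variance $s_t^2$. The exact and surrogate posteriors are $\pi_f\propto\pi e^f$ and $\hat\pi_t\propto\pi e^{m_t}$. The log MH ratio for a move from $\theta$ to $\theta'$ is Gaussian, with mean and variance
$$
\mu_t(\theta,\theta')=\log\frac{\hat\pi_t(\theta')}{\hat\pi_t(\theta)},\qquad
\sigma_t^2(\theta,\theta')=s_t^2(\theta)+s_t^2(\theta')-2c_t(\theta,\theta').
$$
The function $\sigma_t$ satisfies the triangle inequality, is non-increasing in $t$, and is at most $\bar\sigma=\max\{1,2\max_x k(x,x)^{1/2}\}$. The conditional and unconditional errors are
$$
\mathcal E_{t,u}=\Phi\left(-\frac{|\mu_t-\log u|}{\sigma_t}\right),\qquad
E_t=\int_0^1\mathcal E_{t,u}\,du .
$$

An iteration of GP-MH draws $\theta'\sim q(\cdot\mid\theta)$ and a uniform $u\in[0,1]$. It makes evaluations one at a time while the chosen error exceeds $\varepsilon\in(0,1/2)$, and then accepts if $\mu_t\ge\log u$. We call the two versions the *conditional rule* and the *unconditional rule*.

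A *strategy* is any measurable way of choosing the next evaluation location from the history. It is *greedy* if it minimises $\sigma_{t+1}(\theta,\theta')$ over a compact set that contains $\theta,\theta'$ and is determined by them. Ties are broken by a fixed rule that ignores the observed values and $u$. The strategy EPoE of Järvenpää and Corander (2024) is greedy. So is EPoEr, for which the set is $\{\theta,\theta'\}$.

Let $T_n$ be the number of evaluations in the first $n$ iterations, with $T_n=\infty$ if one of them never ends, and let $T_\infty=\lim_nT_n$. The *level* of an evaluation is the value of $\sigma_t(\theta,\theta')$ just before it is made.

The constants $c,C>0$ may change between lines and depend on the model above. They may depend on $\varepsilon$ only when we discuss the conditional rule. We write $X\lesssim_P x$ if for every $\alpha>0$ there is a $C_\alpha$ such that $\mathbb P(X\le C_\alpha x)\ge1-\alpha$ for all large $n$, or for all small $\varepsilon$, according to the context. The relation $\gtrsim_P$ is analogous, and $\asymp_P$ means that both hold.

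### 2.2 Other related literature

Sequential tests for MH decisions also appear in data subsampling (Korattikara et al., 2014; Bardenet et al., 2017). It is known there that a test becomes expensive when the log ratio is close to $\log u$; see Seita et al. (2017). Conrad et al. (2016) and Davis et al. (2022) analyse MCMC with continually refined local approximations built from exact evaluations. Stuart and Teckentrup (2018) bound posterior error in terms of GP emulator error. Li (2026) proves total variation bounds for a different sequential design, and notes that the theory of GP-MH covers only individual decisions. Mussmann (2026) compares greedy and optimal designs in Bayesian linear regression.

Several of our tools are borrowed. We use the log-determinant argument of Srinivas et al. (2010), with the sharp estimates of Janz et al. (2026). Lemma A.1(b) is similar in spirit to the eluder dimension bounds of Russo and Van Roy (2013). Bump functions are a standard source of lower bounds, as in Scarlett et al. (2017).

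The function $a(\varepsilon)$ comes from the square-root boundary problem of Breiman (1967) and Shepp (1967). We claim no novelty for it or for the threshold $\varepsilon_*$ as properties of a single test. Our subject is the cumulative cost of many tests that share one surrogate.

## 3. Evaluations at a single iteration

Fix an iteration with $\theta\ne\theta'$ and arbitrary earlier data. When discussing a single iteration, we let $\sigma_j$ denote the standard deviation of the log ratio after $j$ further evaluations.

**Proposition 1.** *Let $W^2=4\max_x\{k(x,x)+\varsigma^2(x)\}$. Every greedy strategy satisfies*
$$
\sigma_{j+1}^{-2}\ge\sigma_j^{-2}+W^{-2}. \tag{1}
$$
*With $\bar\varsigma=\max\{\varsigma(\theta),\varsigma(\theta')\}$ and $H_b=\sum_{j=1}^b1/j$, EPoEr also satisfies*
$$
\sigma_b^{-2}\ge\sigma_0^{-2}+\frac{b-H_b}{4\bar\varsigma^2}. \tag{2}
$$

Both bounds in Proposition C.1 of Järvenpää and Corander (2024) are derived from the batch estimate
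$$
\sigma_b\le2\min\{\sigma_s,\bar\varsigma/\sqrt{\lfloor b/2\rfloor}\},
$$
where $\sigma_s^2$ is the stationary prior variance. Since $b-H_b\ge b/2$ for $b\ge5$, inequality (2) gives their bounds for sequential EPoEr whenever $b\ge5$. Asymptotically it halves the required number of evaluations. For EPoE, (1) gives the same order with a constant that involves the prior variance.

## 4. Evaluations over the whole run

In the Matérn case put $\beta=p/\nu$. Define
$$
d(\delta)=\begin{cases}\delta^{-\beta}&\text{(Matérn)},\\ \log^{p+1}(e+1/\delta)&\text{(SE)}.\end{cases}
$$
Let $\Omega$ be the maximum minus the minimum of $\log\pi_f$ on $\Theta$. We have $\mathbb E\Omega<\infty$, since $f$ is a continuous Gaussian process on a compact set.

### 4.1 Unconditional error

**Proposition 2.** *Consider the unconditional rule.*

*(a) Every greedy strategy satisfies $T_\infty\le C\varepsilon^{-2}d(\varepsilon)$, for all observed values and all sequences of proposals.*

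*(b) As $\varepsilon\to0$, every strategy satisfies $T_\infty\gtrsim_P\varepsilon^{-2-p/\nu}$ in the Matérn case and $T_\infty\gtrsim_P\varepsilon^{-2}$ in the SE case.*

*(c) For a greedy strategy, the sampler eventually becomes a uniformly ergodic MH chain with target $\hat\pi_{T_\infty}$. If $\varepsilon<1/12$, then*
$$
\mathbb E\,\mathrm{TV}(\hat\pi_{T_\infty},\pi_f)\le6(1+\mathbb E\Omega)\,\varepsilon .
$$

Part (a) is deterministic. It therefore remains true with adaptive proposals, and when the GP model is misspecified. The constant in (c) does not involve the proposal or a mixing time.

### 4.2 Conditional error

Put $z_\varepsilon=-\Phi^{-1}(\varepsilon)$ and $\mathcal Lg(z)=g''(z)+zg'(z)$. Define $a=a(\varepsilon)$ so that $2a$ is the smallest Dirichlet eigenvalue of $-\mathcal L$ on $(-z_\varepsilon,z_\varepsilon)$.

The confluent hypergeometric function
$$
\psi_r(z)={}_1F_1(r;1/2;-z^2/2)
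$$
is the even solution of $\mathcal L\psi_r=-2r\psi_r$ with $\psi_r(0)=1$. Thus $\psi_a$ is positive inside the interval and vanishes at its ends. By Sturm's comparison theorem, $\psi_r$ is positive on the closed interval exactly when $r<a$. As $\psi_{1/2}(z)=e^{-z^2/2}$, we always have $a>1/2$.

The function $a(\varepsilon)$ is strictly increasing. It equals $1$ when $z_\varepsilon$ is the positive zero $1.3069\ldots$ of $\psi_1$, that is, at $\varepsilon_*\approx0.0956$. Set
$$
\kappa=\frac{2\nu+p/\min\{a(\varepsilon),1\}}{\nu+p}\in(1,2).
$$

**Proposition 3.** *Consider the conditional rule with fixed $\varepsilon\in(0,1/2)$, and let $n\to\infty$. In the Matérn case the following hold.*

*(a) Every strategy satisfies $T_n\gtrsim_Pn^\kappa$.*

*(b) If $\varepsilon>\varepsilon_*$, every greedy strategy satisfies $T_n\asymp_Pn^\kappa$. If $\varepsilon\le\varepsilon_*$, EPoEr satisfies $T_n\lesssim_Pn^{\kappa'}$ for every $\kappa'>\kappa$.*

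*(c) Every greedy strategy satisfies $\mathrm{TV}(\hat\pi_{T_n},\pi_f)\lesssim_Pn^{-\nu/(\nu+p)}$.*

*In the SE case, $T_n\gtrsim_Pn^2/\log^{2p+2}n$ for every strategy, and $T_n\lesssim_Pn^2\log^{p+1}n$ for every greedy strategy.*

The exponent has a simple informal explanation. At uncertainty $\delta$, about $n\delta$ iterations need new evaluations. The uncertainty can be substantially reduced only about $\delta^{-\beta}$ times before it falls below $\delta$. These two counts balance at $\delta=n^{-1/(1+\beta)}$.

Each such iteration costs $\delta^{-2}$ times a random factor with tail index $a$. For $a>1$ the factors average out, and the total is $\delta^{-2-\beta}$. For $a<1$ the largest factor dominates, and the total is $\delta^{-2-\beta/a}$.

## 5. Summary and discussion

The two error criteria lead to quite different algorithms. Under the unconditional rule the tolerance fixes both a finite budget and an accuracy guarantee. Under the conditional rule the average number of evaluations per iteration diverges, while the Matérn surrogate is consistent for every fixed $\varepsilon<1/2$. With the unconditional rule, or the conditional rule with $\varepsilon>\varepsilon_*$, order $\delta^{-2-p/\nu}$ evaluations suffice for total variation error $\delta$. No acquisition function improves on the cost exponents of EPoEr, although the constants may differ substantially.

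Some gaps remain. For Matérn covariances and $\varepsilon\le\varepsilon_*$, we prove the matching exponent only for EPoEr. The SE bounds differ by logarithmic factors. Hyperparameter estimation is not covered. Finally, the lower bounds are asymptotic and their constants depend on $q_-$, so they need not describe short runs that stay in a small part of $\Theta$.

## Appendix A. Proof of Proposition 1 and auxiliary results

Locations are chosen from the history. Hence the usual GP formulas give the conditional law of $f$ at every step of the algorithm, and at every finite stopping time.

### A.1 Proof of Proposition 1

Let $D=f(\theta')-f(\theta)$. Under the current GP, write $s^2(x)$ for the variance of $f(x)$, and put
$$
\rho(x)=\frac{\operatorname{cov}(D,f(x))}{\sigma_j^2},\qquad
v(x)=\operatorname{Var}(f(x)\mid D)=s^2(x)-\rho^2(x)\sigma_j^2 .
$$
An evaluation at $x$ reduces $\sigma_j^2$ by $\rho^2(x)\sigma_j^4/(s^2(x)+\varsigma^2(x))$. Therefore
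$$
\sigma_{j+1}^{-2}-\sigma_j^{-2}=\frac{\rho^2(x)}{v(x)+\varsigma^2(x)},\qquad
\frac{\sigma_j^2}{\sigma_{j+1}^2}\le1+\frac{s^2(x)}{\varsigma^2(x)}. \tag{A.1}
$$
Since $\rho(\theta')-\rho(\theta)=1$, one of these two points has $\rho^2\ge1/4$. A greedy strategy does at least as well as that point, which proves (1).

Given $D$, an evaluation at either $\theta$ or $\theta'$ is an observation of $f(\theta)$, up to a known shift, with noise variance at most $\bar\varsigma^2$. After $j\ge1$ steps of EPoEr we thus have $v(\theta)=v(\theta')\le\bar\varsigma^2/j$. The increment in (A.1) is then at least $j/\{4\bar\varsigma^2(j+1)\}$, and this bound is trivial for $j=0$. Summing over $j<b$ gives (2). ∎

### A.2 Counting reductions of uncertainty

Let $G(z)=z^{\beta/(2+\beta)}$ in the Matérn case and $G(z)=\log^{p+1}(e+z)$ in the SE case. For the prior covariance matrix $K$ of any $m$ points of $\Theta$, repetitions allowed, and any $\lambda>0$,
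$$
\log\det(I+K/\lambda)\le C\,G(m/\lambda). \tag{A.2}
$$
For $k_0$ this is due to Janz et al. (2026): see their Corollary 7 for the Matérn case, and Corollary 3 with Propositions 14 and 15 for the SE case. The term $k_1$ adds at most $C\log(1+Cm/\lambda)\le CG(m/\lambda)$, because $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices.

Select any $m$ evaluations of a run, at locations $x_1,\dots,x_m$, and put $S=\operatorname{diag}(\varsigma^2(x_i))$. Successive conditioning gives
$$
\log\det(I+S^{-1}K)=\sum_i\log\{1+\tilde s_i^2/\varsigma^2(x_i)\},
$$
where $\tilde s_i^2$ is the variance at $x_i$ given only the earlier selected evaluations. This variance is at least the one in the actual run. By (A.1) and (A.2),
$$
\sum_{\text{selected }t}\log\frac{\sigma_t^2}{\sigma_{t+1}^2}\le C\,G(m), \tag{A.3}
$$
where each ratio refers to the pair being tested at that time.

**Lemma A.1.** *Let $0<\delta\le\bar\sigma$. The following hold for every realisation of a run.*

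*(a) A greedy strategy makes at most $C\delta^{-2}d(\delta)$ evaluations of level greater than $\delta$.*

*(b) Fix $\eta\in(0,1)$. Under any strategy, at most $C_\eta d(\delta)$ iterations begin with a standard deviation $\sigma>\delta$ and end with one at most $(1-\eta)\sigma$.*

**Proof.** (a) By (1), each such evaluation contributes at least $\log(1+\delta^2/W^2)\ge c\delta^2$ to (A.3). Any $m$ of them therefore satisfy $m\delta^2\le CG(m)$. Solving for $m$ gives the claim.

(b) Take $m$ such iterations and regard their pairs $(\theta_i,\theta_i')$ as fixed. Let $V_t$ be the covariance matrix of the differences $f(\theta_i')-f(\theta_i)$ computed from $c_t$, and put $A_t=I+\delta^{-2}V_t$. These matrices decrease in the semidefinite order and satisfy $A_t\succeq I$.

If $A\succeq B\succ0$, all eigenvalues of $B^{-1/2}AB^{-1/2}$ are at least one, and the largest is at least $A_{ii}/B_{ii}$. Hence $\det A/\det B\ge A_{ii}/B_{ii}$. During each selected iteration, $\log\det A_t$ consequently falls by at least
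$$
\log\frac{1+\sigma^2/\delta^2}{1+(1-\eta)^2\sigma^2/\delta^2}\ge\log\frac2{1+(1-\eta)^2}>0 .
$$
We can write $V_0=JKJ^\top$, where $K$ is the prior covariance matrix of the $2m$ endpoints and $JJ^\top=2I$. Thus
$$
\log\det A_0\le\log\det(I+2K/\delta^2)\le CG(m/\delta^2).
$$
It follows that $m\le C_\eta G(m/\delta^2)$, and so $m\le C_\eta d(\delta)$. ∎

### A.3 Lower bounds on the variance

**Lemma A.2.** *Consider any design of $t$ evaluations, with $n_z$ of them at the site $z$.*

*(a) If $|x-x'|\ge1/4$, then $\sigma_t^{-2}(x,x')\le C(1+t)$.*

*(b) In the Matérn case, for every $x\in\Theta$ and $y>0$,*
$$
\operatorname{vol}\{x'\in\Theta:\sigma_t(x,x')\le y\}
\le Cy^\beta\Big(1+\sum_z\min\{1,n_zy^2\}\Big)\le Cy^\beta(1+ty^2).
$$

**Proof.** Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k$. This space contains that of $k_0$, with no larger norm. If $w_j$ are the GP prediction weights for $f(x')-f(x)$, then
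$$
\sigma_t^2(x,x')=\|\ell\|^2+\sum_jw_j^2\varsigma^2(x_j),\qquad
\ell=k(x',\cdot)-k(x,\cdot)-\sum_jw_jk(x_j,\cdot).
$$
Every $g$ in the space satisfies $g(x')-g(x)=\langle g,\ell\rangle+\sum_jw_jg(x_j)$. By the Cauchy–Schwarz inequality,
$$
\{g(x')-g(x)\}^2\le\sigma_t^2(x,x')\Big(\|g\|^2+\sum_j\frac{g^2(x_j)}{\varsigma^2(x_j)}\Big). \tag{A.4}
$$
The choice $g=k_0(x',\cdot)$ proves (a).

For (b), fix a smooth $\varphi$ supported in the open unit ball, with $\varphi(0)=1$ and $|\varphi|\le1$. The Matérn norm on $\mathbb R^p$ is equivalent to the Sobolev norm of order $\nu+p/2$ (Wendland, 2004, Chapter 10). By scaling, $g=\varphi((\cdot-x')/h)$ has $\|g\|^2\le Ch^{-2\nu}$ for $h\le1$. If $|x-x'|\ge h$, then (A.4) gives
$$
\sigma_t^{-2}(x,x')\le C_1\Big(h^{-2\nu}+\sum_{|z-x'|<h}n_z\Big),
$$
where we may assume $C_1\ge1$.

Choose $h^{2\nu}=2C_1y^2$. If $h>1$, the claim is trivial for large enough $C$. Otherwise $\sigma_t(x,x')\le y$ implies that either $|x-x'|<h$ or
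$$
\sum_{|z-x'|<h}\min\{1,n_zy^2\}\ge\frac1{2C_1}.
$$
The integral of the left side over $x'$ is at most $Ch^p\sum_z\min\{1,n_zy^2\}$. Markov's inequality and $h^p=Cy^\beta$ complete the proof. ∎

### A.4 Duration of a conditional test

Fix the history and the pair at the start of an iteration of the conditional rule. With the indexing of Section 3, put $Z_j=(\mu_j-\log u)/\sigma_j$. The iteration makes $N=\inf\{j:|Z_j|\ge z_\varepsilon\}$ evaluations. We need the following square-root boundary estimates, with constants that are uniform in the history and the pair.

**Lemma A.3.** *There are $\eta\in(0,1)$ and $c>0$ such that, for any strategy and any $u$ with $|Z_0|\le z_\varepsilon/2$:*

*(a) with probability at least $1/2$, either $N=\infty$ or $\sigma_N\le(1-\eta)\sigma_0$;*

*(b) if every choice of $b$ further locations leaves $\sigma_b\ge y$, then $\mathbb P(N>b)\ge c(y/\sigma_0)^{2a}$.*

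*For a greedy strategy and uniformly distributed $u$:*

*(c) if $0<r<a$ and $0<y\le\sigma_0$, the probability of making an evaluation of level at most $y$ is at most $C_r\sigma_0(y/\sigma_0)^{2r}$.*

**Proof.** Once the next location is chosen, $\sigma_{j+1}$ is known, and $\mu_{j+1}-\mu_j$ is centred Gaussian with variance $\sigma_j^2-\sigma_{j+1}^2$.

(a) Take $\eta=\min\{1/4,z_\varepsilon^2/64\}$. The martingale sum
$$
M=\sum_{j<N}(\mu_{j+1}-\mu_j)\mathbf 1\{\sigma_{j+1}>(1-\eta)\sigma_0\}
$$
has $\mathbb EM^2\le2\eta\sigma_0^2$. If $N<\infty$ and $\sigma_N>(1-\eta)\sigma_0$, then $|M|=|\mu_N-\mu_0|\ge z_\varepsilon\sigma_0/4$. By Chebyshev's inequality this has probability at most $32\eta/z_\varepsilon^2\le1/2$.

(b) Put $h_j=\log(\sigma_j/\sigma_{j+1})$. The conditional law of $Z_{j+1}$ is $\mathcal N(e^{h_j}Z_j,e^{2h_j}-1)$. This is the transition over time $h_j$ of the diffusion $dX_s=X_s\,ds+\sqrt2\,dB_s$, whose generator is $\mathcal L$.

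Stop the local martingale $e^{2as}\psi_a(X_s)$ when $X$ leaves $(-z_\varepsilon,z_\varepsilon)$. The stopped process is bounded on finite time intervals and vanishes on exit. For $|z|<z_\varepsilon$ we obtain
$$
\mathbb E_z\big[\psi_a(X_h)\mathbf 1\{|X_h|<z_\varepsilon\}\big]\ge e^{-2ah}\psi_a(z).
$$
Hence $\sigma_j^{-2a}\psi_a(Z_j)\mathbf 1\{N>j\}$ is a submartingale, and
$$
\sigma_0^{-2a}\psi_a(Z_0)\le Cy^{-2a}\,\mathbb P(N>b).
$$
Since $\psi_a$ is bounded away from zero on $[-z_\varepsilon/2,z_\varepsilon/2]$, (b) follows.

(c) For a greedy strategy the sequence $(\sigma_j)$ is deterministic, and it tends to zero by (1). Fix $r'\in(r,a)$. Choose a smooth, compactly supported $g\ge0$ that equals $\psi_{r'}$ near $[-z_\varepsilon,z_\varepsilon]$. It is bounded away from zero on that interval. Two applications of Dynkin's formula give, for $|z|\le z_\varepsilon$ and all $h\ge0$,
$$
\mathbb E_zg(X_h)\le g(z)-2r'hg(z)+\tfrac12h^2\|\mathcal L^2g\|_\infty\le g(z)e^{-2r'h+C_2h^2}.
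$$
Iterating on the events $\{N>j\}$ yields
$$
\mathbb P(N>b\mid u)\le C\exp\Big(\sum_{j<b}(-2r'h_j+C_2h_j^2)\Big)\mathbf 1\{|Z_0|<z_\varepsilon\}.
$$
By (A.3) with $m=1$, each $h_j$ is at most a constant. By (A.3) and $G(m)=o(m)$, the number of $j$ with $C_2h_j>2(r'-r)$ is also at most a constant. The exponential is therefore at most $C_r(\sigma_b/\sigma_0)^{2r}$.

Let $b$ be the first index with $\sigma_b\le y$, so that the event in (c) is $\{N>b\}$. The density of $\log u$ is at most one, so $\mathbb P(|Z_0|<z_\varepsilon)\le2z_\varepsilon\sigma_0$. This proves (c). ∎

Letting $y\to0$ in (c) shows that every greedy iteration ends almost surely.

## Appendix B. Proofs of Section 4

Let $\Omega_t$ be the maximum minus the minimum of $\log\hat\pi_t$, so that $|\mu_t|\le\Omega_t$ for every pair. By convexity, $\Omega_t$ is at most the conditional expectation of $\Omega$ given the history. Doob's maximal inequality gives
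$$
\mathbb P\big(\sup_t\Omega_t>L\big)\le\mathbb E\Omega/L. \tag{B.1}
$$

### B.1 Proof of Proposition 2

**Part (a).** Substituting $w=\log u$ gives
$$
E_t=\int_{-\infty}^0\Phi(-|\mu_t-w|/\sigma_t)e^w\,dw\le2\sigma_t\int_0^\infty\Phi(-z)\,dz\le\sigma_t. \tag{B.2}
$$
Every evaluation thus has level greater than $\varepsilon$, and Lemma A.1(a) applies.

**The final surrogate.** We claim that, for any strategy, almost surely
$$
T_\infty=\inf\{t:E_t(x,x')\le\varepsilon\text{ for all }x,x'\in\Theta\}. \tag{B.3}
$$
No evaluation occurs once the condition holds. If it fails, the set $U=\{E_t>\varepsilon\}\subset\Theta^2$ has positive volume, by continuity.

Consider two consecutive iterations. When $u\le e^{-\Omega_t}$, a first proposal in $\Theta$ either causes an evaluation or is accepted. The two iterations therefore produce an evaluation with conditional probability at least $e^{-\Omega_t}q_-^2\operatorname{vol}(U)$. This bound stays the same until an evaluation is made, so one is made almost surely. This proves (B.3).

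Suppose now that $\varepsilon<1/12$ and $t=T_\infty<\infty$. For a pair with $-1\le\mu_t\le0$, restricting the integral in (B.2) to $w\le\mu_t$ gives
$$
\varepsilon\ge e^{-1}\int_0^\infty\Phi(-z/\sigma_t)e^{-z}\,dz
\ge e^{-1}\min\{\sigma_t,1\}\int_0^\infty\Phi(-z)e^{-z}\,dz .
$$
The last integral equals $1/2-e^{1/2}\Phi(-1)>0.238>e/12$. Hence $\sigma_t\le12\varepsilon$. Exchanging the two points shows that this holds whenever $|\mu_t|\le1$.

By the intermediate value theorem, any two points can be joined by at most $1+\Omega_t$ steps, each changing $\log\hat\pi_t$ by at most one. The triangle inequality gives
$$
\max_{x,x'}\sigma_t(x,x')\le\Delta:=12\varepsilon(1+\Omega_t). \tag{B.4}
$$

**Part (b).** There is nothing to prove if $T_\infty=\infty$. Otherwise, on $\{\sup_t\Omega_t\le L\}$, all pairs have final standard deviation at most $y=12\varepsilon(1+L)$.

In the Matérn case Lemma A.2(b) gives $1\le Cy^\beta(1+T_\infty y^2)$. Thus $T_\infty\ge c_L\varepsilon^{-2-\beta}$ for small $\varepsilon$. In the SE case Lemma A.2(a) gives $y^{-2}\le C(1+T_\infty)$. Now take $L$ large in (B.1).

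**Part (c).** By (a) and (B.3), $t=T_\infty$ is a finite stopping time. Afterwards the sampler is an MH chain for $\hat\pi_t$ whose kernel dominates $e^{-\Omega_t}q_-$ times Lebesgue measure on $\Theta$. It is therefore uniformly ergodic.

Given the history at this stopping time, $g=f-m_t$ is a centred GP. Put $\bar g=\int g\hat\pi_t$. By (B.4) and Minkowski's inequality, $g(x)-\bar g$ has variance at most $\Delta^2$ for each $x$. Jensen's inequality gives
$$
\mathbb E[\mathrm{KL}(\hat\pi_t\,\|\,\pi_f)\mid\text{history}]
=\mathbb E\Big[\log\int e^{g-\bar g}\hat\pi_t\,\Big|\,\text{history}\Big]\le\Delta^2/2 .
$$
By Pinsker's inequality, the conditional expected total variation distance is at most $\Delta/2$. The claim follows because $\mathbb E\Omega_{T_\infty}\le\mathbb E\Omega$. ∎

### B.2 Lower bounds in Proposition 3

Fix $L>0$ and group the iterations into consecutive blocks of two. Call block $l$ *regular* if it is reached and $\Omega_t\le L$ at its start. Let $t_l$ be the number of evaluations made before it. Put $L'=L+z_\varepsilon\bar\sigma$.

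In a regular block, a first proposal in $\Theta$ is accepted without evaluation whenever $\log u\le-L'$. Given the past, the second iteration therefore starts with the GP unchanged at a pair $(x,x')$ whose sub-probability density on $\Theta^2$ is at least $e^{-L'}q_-^2$.

If $\mu_{t_l}(x,x')\le0$, the second uniform variable gives $|Z_0|\le z_\varepsilon/2$ with probability at least $e^{-L'}z_\varepsilon\sigma_{t_l}(x,x')/2$. So the density of starting at $(x,x')$ with an unchanged GP and $|Z_0|\le z_\varepsilon/2$ is at least
$$
c_L\,\sigma_{t_l}(x,x')\,\mathbf 1\{\mu_{t_l}(x,x')\le0\}. \tag{B.5}
$$
Since $\mu_t$ is antisymmetric, the indicator retains at least half the volume of any symmetric set of pairs. We apply (B.5) in two ways, for $0<\delta\le\bar\sigma$.

**Pairs with large variance.** Count the second iterations that start with $\sigma>\delta$ and either never end or reduce the standard deviation to at most $(1-\eta)\sigma$. By Lemma A.1(b) there are at most $1+Cd(\delta)\le C'd(\delta)$ of them.

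By (B.5) and Lemma A.3(a), a regular block contains one with conditional probability at least $c_L\delta\operatorname{vol}\{\sigma_{t_l}>\delta\}$. Here volumes are taken in $\Theta^2$. Consequently
$$
\sum_l\mathbb E\big[\mathbf 1\{l\text{ regular}\}\operatorname{vol}\{\sigma_{t_l}>\delta\}\big]\le C_L\,d(\delta)/\delta. \tag{B.6}
$$

**Pairs with small variance.** Fix an integer $T\ge1$ and a regular block with $t_l\le T$. If $|x-x'|\ge1/4$, Lemma A.2(a) shows that any $T$ further evaluations leave a standard deviation of at least $cT^{-1/2}$.

By (B.5) and Lemma A.3(b), the second iteration makes more than $T$ evaluations with conditional probability at least
$$
c_LT^{-a}\iint_{|x-x'|\ge1/4}\sigma_{t_l}^{1-2a}(x,x')\,dx\,dx' .
$$
This event can occur in at most one block with $t_l\le T$. Since $a>1/2$, we obtain
$$
\sum_l\mathbb E\big[\mathbf 1\{l\text{ regular},\,t_l\le T\}\operatorname{vol}\{\sigma_{t_l}\le\delta,\ |x-x'|\ge1/4\}\big]\le C_L\delta^{2a-1}T^a. \tag{B.7}
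$$

**Conclusion.** Let $F=\{T_n\le T,\ \sup_t\Omega_t\le L\}$, with $n\ge2$. On $F$, the first $\lfloor n/2\rfloor$ blocks are regular and have $t_l\le T$. The set $\{|x-x'|\ge1/4\}$ has volume at least $1/2$. Adding (B.6) and (B.7) gives
$$
n\,\mathbb P(F)\le C_L\{d(\delta)/\delta+\delta^{2a-1}T^a\}.
$$
There are three cases.

- In the Matérn case with $a\le1$, take $\delta=T^{-1/(2+\beta/a)}$. Both terms in braces then equal $T^{1/\kappa}$.
- In the Matérn case with $a>1$, take $\delta=cT^{-1/(2+\beta)}$ with $c$ small. Lemma A.2(b) gives $\operatorname{vol}\{\sigma_t>\delta\}\ge1/2$ for all $t\le T$. Thus (B.6) alone gives $n\mathbb P(F)\le C_LT^{1/\kappa}$.
- In the SE case, take $\delta=T^{-1/2}$. This gives $n\mathbb P(F)\le C_LT^{1/2}\log^{p+1}(e+T)$.

By (B.1), $\mathbb P(T_n\le T)\le\mathbb E\Omega/L+\mathbb P(F)$. First take $L$ large. Then take $T$ to be the integer part of a small multiple of $n^\kappa$, or of $n^2/\log^{2p+2}n$ in the SE case. This proves both lower bounds. ∎

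### B.3 Upper bounds in Proposition 3

Fix $0<\delta\le1$. By Lemma A.1(a), at most $C\delta^{-2}d(\delta)$ evaluations have level greater than $\delta$. Let $N_i$ count the evaluations of level at most $\delta$ in iteration $i$. Write $\sigma$ for the standard deviation at the start of that iteration. Proposals outside $\Theta$ contribute nothing and are omitted below.

**SE case.** Lemma A.3(c) with $r=1/2$ and $y=\min\{\sigma,\delta\}$ gives $\mathbb P(N_i>0)\le C\delta$. With probability at least $1-Cn\delta$ we therefore have $T_n\le C\delta^{-2}d(\delta)$. Taking $\delta$ to be a small multiple of $1/n$ proves the claim.

**Matérn case.** If $a>1$, put $r=1$ and allow any greedy strategy. If $a\le1$, fix any $r\in(1/2,a)$ and use EPoEr. Constants may now depend on $r$. We shall prove
$$
\mathbb P(T_n>C\delta^{-2-\beta/r})\le Cn\delta^{1+\beta}. \tag{B.8}
$$

*Step 1: a moment bound for one iteration.* Put $y=\min\{\sigma,\delta\}$ and $y_l=2^{-l}y$ for $l\ge0$. By (1), at most $Cy_l^{-2}$ evaluations of the iteration have level in $(y_l/2,y_l]$. Choose $r'\in(r,a)$. Subadditivity of $x\mapsto x^r$ and Lemma A.3(c) give
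$$
\mathbb E[N_i^r\mid\text{past},\theta']\le C\sum_{l\ge0}y_l^{-2r}\sigma(y_l/\sigma)^{2r'}\le C\min\{\sigma,\delta\}^{1-2r}. \tag{B.9}
$$
The last step uses $r'>r$, $2r'>1$ and $y\le\sigma$.

*Step 2: small starting variances are rare.* Define
$$
R=\delta^{-\beta-2r},\qquad y_*=R^{-1/(2r)}\le\delta .
$$
Call iteration $i$ *early* if $\sum_{j<i}N_j^r\le R$. At the start of an early iteration, for $y\le\delta$,
$$
\sum_z\min\{1,n_zy^2\}\le C\delta^{-2-\beta}y^2+2Ry^{2r}\le C'Ry^{2r}.
$$
For $r=1$ this follows by counting all evaluations. For EPoEr, use the subadditivity of $\min\{1,\cdot\}$. The evaluations of level greater than $\delta$ give the first term. The remaining evaluations of iteration $j$ lie at two sites, and each site contributes at most $\min\{1,N_jy^2\}\le N_j^ry^{2r}$.

We have $Ry^{2r}\ge1$ for $y\ge y_*$. Lemma A.2(b) and $q\le q_+$ therefore give, at an early iteration,
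$$
\mathbb P(\sigma\le y\mid\text{past})\le CRy^{\beta+2r}=C(y/\delta)^{\beta+2r},\qquad y_*\le y\le\delta. \tag{B.10}
$$

*Step 3: summing over iterations.* Let $B$ be the event that some early iteration $i\le n$ starts with $\sigma\le y_*$ and makes an evaluation. Given the pair, an evaluation occurs with probability at most $2z_\varepsilon\sigma$. By (B.10) at $y=y_*$,
$$
\mathbb P(B)\le Cny_*^{1+\beta}\le Cn\delta^{1+\beta}.
$$
Let $Y$ be the sum of $N_i^r$ over the early iterations $i\le n$ that start with $\sigma>y_*$. Split $(y_*,\delta]$ into dyadic intervals. Then (B.9) and (B.10) give
$$
\mathbb EY\le Cn\delta^{1-2r}\Big(1+\sum_{l\ge0}2^{l(2r-1)}2^{-l(\beta+2r)}\Big)\le Cn\delta^{1-2r}.
$$
Hence $\mathbb P(Y>R)\le Cn\delta^{1+\beta}$.

If $\sum_{i\le n}N_i^r>R$, the iteration at which the partial sums first exceed $R$ is early, as are all earlier ones. In that case either $B$ occurs or $Y>R$. Outside these two events,
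$$
\sum_{i\le n}N_i\le\Big(\sum_{i\le n}N_i^r\Big)^{1/r}\le\delta^{-2-\beta/r}.
$$
Adding the evaluations of level greater than $\delta$ proves (B.8).

Taking $\delta$ to be a small multiple of $n^{-1/(1+\beta)}$ gives
$$
T_n\lesssim_Pn^{(2+\beta/r)/(1+\beta)}.
$$
This exponent equals $\kappa$ when $a>1$. When $a\le1$, it decreases to $\kappa$ as $r\uparrow a$. ∎

### B.4 Proof of Proposition 3(c)

Let $t=T_n$, which is almost surely finite. Let $H$ be the event that $\Omega_s\le L$ for all $s\le t$. It is determined by the history up to the end of iteration $n$. Since the variances decrease, (B.6) gives
$$
\mathbb E[\mathbf 1_H\operatorname{vol}\{\sigma_t>\delta\}]\le\min\{1,C_L\delta^{-1-\beta}/n\}.
$$
Put $g=f-m_t$. Conditioning on the history and integrating over $\delta\in(0,\bar\sigma]$, we obtain
$$
\mathbb E\Big[\mathbf 1_H\iint|g(x)-g(x')|\,dx\,dx'\Big]
\le\mathbb E\Big[\mathbf 1_H\iint\sigma_t(x,x')\,dx\,dx'\Big]\le C_Ln^{-1/(1+\beta)}.
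$$
On $H\cap\{\Omega\le L\}$, both $\pi_f$ and $\hat\pi_t$ are at most $e^L$. The inequality $|v-w|\le\max\{v,w\}\,|\log(v/w)|$ for $v,w>0$ then gives
$$
2\,\mathrm{TV}(\hat\pi_t,\pi_f)
\le\iint|\pi_f(x)\hat\pi_t(x')-\hat\pi_t(x)\pi_f(x')|\,dx\,dx'
\le e^{2L}\iint|g(x)-g(x')|\,dx\,dx'.
$$
The complement of $H\cap\{\Omega\le L\}$ has probability at most $2\mathbb E\Omega/L$. Taking $L$ large and applying Markov's inequality completes the proof, since $1/(1+\beta)=\nu/(\nu+p)$. ∎
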